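# Sharp False-Alarm Bounds for Rare Sets of Episodes in Event Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

A monitor slides a window of size $w$ along an event stream and raises an alarm when the fraction of windows containing a member of a given set of episodes reaches $\tau$. We ask how likely a false alarm can be under a Bernoulli source when all that is known is the probability $P<1/2$ that one window contains a member. We prove that the episode consisting of a single event is the worst case, and obtain the exact optimal exponent, in two ranges. The first is $P<\tau\le P+c_1(1-2P)$, for all $w$, where $c_1>0$ is an absolute constant. The second is any fixed $\tau<w/(2w-1)$, for fixed $w$ and all sufficiently small $P$. The bounds hold for every stream length and for every stationary $(w-1)$-dependent sequence with values in $[0,1]$. In these ranges they give the sharp form of Hoeffding's inequality for such sequences. For fixed $w$ and $P\to0$ we also locate a phase transition, beyond which a different episode has larger exponential moments.

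## 1 Introduction

An intrusion detector or a transaction monitor is useful only if its alarms can be trusted. The levels demanded of it, such as $10^{-6}$, lie far in the tail of the statistic being monitored. *How large can the false-alarm probability be for a set of episodes about which we know only its probability of occurring in one window?*

Mannila et al. [11] measured an episode by the number of windows that contain it. Gwadera, Atallah and Szpankowski [6] turned this count into a significance test, and in [1] they extended the test to arbitrary sets of episodes. They compute the probability $P=P^\exists(w)$ of an occurrence in one window. They then bound the variance of the count $\Omega(n)$ over $n$ windows and read a threshold from the normal limit law. Tatti [13] uses a normal limit for a related score. A normal limit does not control large deviations, and Section 3 shows that the error can be exponential in $n$.

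The standard rigorous alternative is Hoeffding's bound for finitely dependent sums [7], generalized by Janson [8]; see also Ghosh and Goldstein [5] for sliding windows. Put
$$y=P(e^{\theta w}-1),\qquad \theta\ge0 .$$
Hoeffding's argument bounds the exponential growth rate $\rho$ of $\mathbf E e^{\theta\Omega(n)}$ by $(1+y)^{1/w}$. It treats the windows as if they came in blocks of $w$ identical copies, which sliding windows do not. The closest exact results concern $w=2$ and a single pair of windows. Katz [9] and Gandolfi, Keane and de Valk [4] found the largest probability that two consecutive windows both contain an occurrence.

We solve the extremal problem for exponential moments, for every $w$, in the ranges below. Let $\rho_*$ be the growth rate for the episode consisting of one event, with the same $P$.

1. If $P<1/2$ and $y\le c_0(1-2P)$, where $c_0>0$ is absolute, then $\rho\le\rho_*$ for every set of episodes (Theorem 1).
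2. For fixed $w$ and sufficiently small $P$, this extends to any fixed $y<(w/(w-1))^w$. It is false for any fixed larger $y$ (Theorem 2).
3. These bounds give the optimal false-alarm exponent in the two ranges of $\tau$ stated in the abstract (Theorem 3).

The single event is extremal because its occurrences last for at least $w$ windows. A competing process has short runs of occurrences, which lower the exponential moment when they stand alone. But a short run may be stretched into a long one when it follows another run, and this raises the moment. We compare the two effects on periodic subsets of the time axis. They balance exactly at the transition.

Section 2 contains the analysis and the threshold. Section 3 gives examples showing the limits of the results.

## 2 Main Results

Fix $w\ge2$. A *window process* is a stationary sequence $(I_t)_{t\in\mathbb Z}$ of zeros and ones in which $(I_t)_{t\le0}$ is independent of $(I_t)_{t\ge w}$. For a Bernoulli source and any set of episodes, the indicators $I_t$ of an occurrence in the window ending at $t$ form a window process. Throughout Section 2 we assume $0<P=\mathbf EI_0<1/2$, and we write
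$$\Omega(n)=\sum_{t=1}^nI_t,\qquad J_t=1-I_t,\qquad Q=1-P,\qquad q=Q^{1/w}.$$

The *single-event process* has $I_t=1$ when a fixed symbol of probability $1-q$ occurs in $(t-w,t]$. Its expectation is denoted by $\mathbf E^*$, and $\mu(F)=\mathbf EF-\mathbf E^*F$.

**Notation:** $C$ denotes absolute constants, which may change from line to line. A random variable is *$t$-measurable* if it is a bounded function of $(I_u)_{u\le t}$.

### 2.1 Analysis of overlapping windows

For $s\ge0$ let $r_s=\mathbf E[J_0J_s]/Q$, so that $r_w=Q$. For $0\le s\le w$ let
$$d_s=\mathbf E[J_0I_s]=\mathbf E[I_0J_s],\qquad d_s^*=Q(1-q^s),\qquad v_s=\mathbf E[J_0I_sJ_w],$$
and put $h_s=d_s-d^*_s=Q(q^s-r_s)=-\mu(I_0I_s)$. Write $\bar h$ and $\bar v$ for the averages over $1\le s<w$. The distance from the single-event process is measured by
$$\delta=\max_{0<i<j\le w}\mathbf E[J_0I_iJ_j].$$
The single-event process has $\delta=0$ and $r_s=q^s$ for $s\le w$.

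**Lemma 1** *Let $1\le s\le w$, let $G\ge0$ be $0$-measurable, and put $D=\mathbf E[GJ_0J_s]-r_s\mathbf E[GJ_0]$.*

*(a) If $G\le G'$ and $G'$ is $(s-w)$-measurable, then $D\le v_{w-s}\mathbf EG'/Q$.*

*(b) If $G\le1$, then $|D|\le2\delta$.*

*Proof.* Independence gives $QD=\mathbf E[GJ_0(J_s-J_w)J_{s+w}]$. Now use $-I_sJ_w\le J_s-J_w\le J_sI_w$. In (a), $G'$ is independent of $J_sI_wJ_{s+w}$. ∎

For $w=2$ the next lemma is the inequality of [4]. Its proof uses the induction of the Lovász local lemma [3, 12], in the one-dimensional form familiar from [10].

**Lemma 2** *If $k_1,\dots,k_\ell$ are positive integers with sum at least $w$, then $\prod_i r_{k_i}\le Q$.*

*Proof.* Suppose that $R=\prod_i r_{k_i}>Q$. Extend the $k_i$ periodically, and set $t_0=0$ and $t_i=t_{i-1}+k_i$. Let $z_i=\Pr(I_{t_0}\ge I_{t_1}\ge\dots\ge I_{t_i})$, with $z_i=1$ for $i\le0$. The event $\{I_{t_{i-1}}<I_{t_i}\}$ is independent of the process up to time $t_{i-1-\ell}$. Hence, for $i\ge1$,
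$$z_{i-1}-z_i\le Q(1-r_{k_i})\,z_{i-1-\ell}.$$
We claim that $z_i\ge r_{k_i}z_{i-1}$. This is trivial for $i\le0$. If it holds below $i$, then $z_{i-1}\ge Rz_{i-1-\ell}\ge Qz_{i-1-\ell}$, and the display gives it for $i$.

Thus $z_{N\ell}\ge R^N$. But $I_{t_0},I_{t_\ell},\dots,I_{t_{N\ell}}$ are independent, so they are nonincreasing with probability at most $(N+2)Q^{N+1}$. This is a contradiction for large $N$. ∎

**Lemma 3** *We have (a) $\delta\le48\bar v$, (b) $\bar h\ge(1-2P)\bar v/2$, and (c) $|h_s|\le C\delta$ for $0\le s\le w$.*

*Proof.* (a) For $0<i<w$ we have $Q^2v_i=\mathbf E[J_{-w}J_0I_iJ_wJ_{2w}]$. Fix $t$ with $i<t<i+w$. On this event, either $J_{t-w}I_iJ_t=1$, or $I_t=1$, or $I_{t-w}=1$. Hence $Q^2v_i\le v_{i-t+w}+2v_{t\bmod w}$. Averaging over $t$ gives $v_i\le12\bar v$. Splitting according to the value of $I_w$ gives
$$Q\,\mathbf E[J_0I_iJ_j]=\mathbf E[J_0I_iJ_jJ_{j+w}]\le v_i+v_{w-j},$$
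and (a) follows.

(b) For $1\le s\le w$, let $m_s$ be the supremum of $\prod r_{k_i}$ over tuples with $\sum k_i\ge s$. Then $m_s$ is nonincreasing, $r_s\le m_s\le1$, and $m_{s+t}\ge m_sm_t$. By Lemma 2, $m_w=Q$. So $f_s=\ln(q^s/m_s)$ is subadditive and $f_w=0$.

Put $F_u=\sum_{s\le u}f_s$. Pairing $s$ with $u+1-s$, a standard device for subadditive sequences, gives $uf_{u+1}\le2F_u$. Thus $F_{w-1}\ge0$ and $F_{u+1}\le(1+2/u)F_u$. It follows that $F_u\ge0$ for all $u<w$. Since $q^s-m_s\ge m_sf_s$, summation by parts yields $\sum_{s<w}(q^s-m_s)\ge QF_{w-1}$. Also
$$Q-r_sr_{w-s}\le Q(f_s+f_{w-s})+(m_s-r_s)+(m_{w-s}-r_{w-s}).$$
Summing over $s$, we get
$$\sum_{s<w}(Q-r_sr_{w-s})\le2\sum_{s<w}(q^s-r_s).\tag{1}$$

Next apply Lemma 1(a) with the origin at $s$ and $G=G'=I_0$:
$$\mathbf E[I_0J_sJ_w]\le Qr_{w-s}(1-r_s)+Pv_s/Q.$$
The left side equals $Qr_{w-s}-Q^2+v_s$. So $Q-r_sr_{w-s}\ge(1-2P)v_s/Q^2$, and (1) gives (b).

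(c) Let $s,t\ge1$ and $s+t\le w$. The number $\mathbf E[J_0J_tJ_{t+s}]$ is within $2\delta$ of $Qr_tr_s$ by Lemma 1(b), and within $\delta$ of $Qr_{t+s}$ by the definition of $\delta$. Hence the numbers $u_s=r_sq^{-s}\in[0,2]$, which have $u_0=u_w=1$, satisfy $|u_su_t-u_{s+t}|\le12\delta$.

If $s,t<w<s+t$, apply this to the pairs $(s+t-w,\,w-t)$ and $(w-t,\,t)$. We obtain $|u_su_t-u_{s+t-w}|\le48\delta$. Summing over $0\le t<w$ now gives
$$|u_s-1|\sum_{t=0}^{w-1}u_t\le48w\delta.$$
If $\delta\le1/24$, then $u_tu_{w-t}\ge1/2$, so every $u_t\ge1/4$ and (c) follows. For larger $\delta$, (c) is trivial. ∎

By (c), under the hypotheses of Lemma 1(a),
$$\mathbf E[GJ_0I_s]\ge(1-q^s)\,\mathbf E[GJ_0]-C\delta\,\mathbf EG'.\tag{2}$$
If $\delta=0$, then (2) is an equality, by Lemma 1(b).

### 2.2 Analysis of runs on periodic sets

Let $U$ be a set of $k\ge1$ residues modulo $w$. List the integers with residues in $U$ as $\dots<t_0<t_1<\dots$, so that $t_{n+k}=t_n+w$. Put $Y_n=I_{t_n}$ and $Y_{m,n}=Y_m\cdots Y_n$, with empty products equal to 1.

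For a $t_0$-measurable $G\ge0$, let $g_m=\mathbf E[GY_{1,m}]$. For $n\ge k$ define
$$e_n(G)=g_n-\sum_{m=n-k}^{n-1}\big(q^{t_n-t_{m+1}}-q^{t_n-t_m}\big)g_m,\qquad \varepsilon_n=g_n-g_{n+1}-d^*_{t_{n+1}-t_n}\,g_{n-k}.$$
The coefficients in the sum are nonnegative and add up to $P$.

**Lemma 4**

*(a) $e_n(G)\le Ck\delta g_{n-k}$. If $\delta=0$ or $k=1$, then $e_n(G)=0$.*

*(b) $e_k(G)\le q^{t_k-t_{k+1}}\varepsilon_k+C\delta\sum_{m=1}^{k-1}g_m+CkP\delta g_0$.*

*(c) $|\mu(Y_{1,m})|\le Cm(m-1)\delta$ for $m\le k$. For $k\ge2$,*
$$e_k(1)\le\mu(Y_{1,k})+Ck(k-2)P\delta,\qquad \mu(Y_{1,k+1})\le Ck^2P\delta.$$

*Proof.* (a) We have
$$g_n=Pg_{n-k}-\sum_{j=n-k+1}^{n-1}\mathbf E[GY_{1,j-1}(1-Y_j)Y_n].$$
Apply (2) at $t_j$ with $G'=GY_{1,n-k}$. It shows that the $j$-th term is at least $(1-q^{t_n-t_j})(g_{j-1}-g_j)-C\delta g_{n-k}$. Collecting the coefficients of each $g_m$ gives (a).

(b) Direct substitution gives $e_n=q^{t_n-t_{n+1}}(\varepsilon_n+e_{n+1})$. Therefore
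$$e_k=\sum_{n=k}^{2k-1}q^{t_k-t_{n+1}}\varepsilon_n+Q^{-1}e_{2k},$$
and all the factors lie in $[1,2]$. Independence gives
$$g_n-g_{n+1}\le\mathbf E[GY_{1,n-k}Y_n(1-Y_{n+1})]=g_{n-k}\,d_{t_{n+1}-t_n}.$$
So $\varepsilon_n\le C\delta g_{n-k}$ by Lemma 3(c), and we use this for $n>k$. Finally, $e_{2k}\le Ck\delta g_k\le CkP\delta g_0$.

(c) For $m\ge1$,
$$Y_{1,m}=Y_1-\sum_{j=2}^mY_{j-1}(1-Y_j)+\sum_{j=3}^m(1-Y_{1,j-2})Y_{j-1}(1-Y_j).$$
Each term of the first sum has $|\mu|\le C\delta$. Each term of the second has expectation in $[0,m\delta]$ and vanishes under $\mathbf E^*$. This proves the first claim. Since $e_n(1)$ vanishes for the single-event process, we may replace every $g_m$ in $e_n(1)$ by $\mu(Y_{1,m})$. The other two claims follow by taking $n=k$ and $n=k+1$. For the latter we use $e_{k+1}(1)\le CkP\delta$. ∎

Now let $k\ge2$. Call a maximal run of ones of $(Y_n)$ *short* if its length is less than $k$. Define:

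- $s_{\ell,n}$, for $1\le\ell<k$, as the probability that a maximal run of length $\ell$ ends at $n$;
- $\sigma_n$ as the probability that $n$ lies in a short run, and $\sigma=\max_n\sigma_n$;
- $x_n=\mu\big(Y_{n-k+1,n}(1-Y_{n+1})\big)$ and $\beta_n=-\mu(Y_{n,n+k})$;
- $\nu=\sum_{n=1}^k\mu(Y_{n-k+1,n})$.

These sequences have period $k$ in $n$. The single-event process has no short runs. Moreover,
$$s_{\ell,n}\le\delta,\qquad x_n=\mu(Y_{n-k+1,n})+\beta_{n+1},\qquad x_n\le h_{t_{n+1}-t_n}\le C\delta,\qquad \beta_n\ge-Ck^2P\delta.\tag{3}$$

**Lemma 5** *In the following, sums over $n$ run over one period.*

*(a) $\nu=-\sigma_m-\sum_{n\ne m}\beta_n$ for each $m$. Hence $\nu\le-\sigma+Ck^3P\delta$.*

*(b) $\sum_n\max(\beta_n,0)\le2|\nu|+Ck^3P\delta$.*

*(c) $\sum_n\sum_\ell(t_n-t_{n-\ell})s_{\ell,n}\le w\sigma$.*

*(d) The average of $\sigma$ over all $U$ of size $k$ is at least $\bar v$.*

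*Proof.* If $Y_m=1$, exactly one of three things happens:

- $m$ lies in a short run;
- $m$ lies in a run of length at least $k$ that ends in $[m,m+k-1]$;
- $Y_{m,m+k}=1$.

Since $\mu(Y_m)=0$, we get $\sigma_m+\sum_nx_n-\beta_m=0$. By (3), $\sum_nx_n=\nu+\sum_n\beta_n$, which proves (a).

Summing (a) over $m$ gives $(k-1)\sum_n\beta_n\le-k\nu$. With (3), this proves (b).

The left side of (c) equals $\sum_n(t_n-t_{n-1})\sigma_n$, which is at most $w\sigma$.

For (d), note that $\sigma\ge v_{t_n-t_m}$ whenever $m<n<m+k$. The difference of a random ordered pair of distinct residues from a random $U$ is uniform on $\{1,\dots,w-1\}$. ∎

### 2.3 Analysis of $\mathbf Ee^{\theta\Omega(n)}$

Fix $\theta>0$ and put
$$\gamma=e^\theta,\quad a=\gamma-1,\quad y=P(\gamma^w-1),\quad W_t=\gamma^{\Omega(t)},\quad Z_t=\mathbf EW_t.$$
Blocks separated by $w-1$ sites are independent, so $Z_n^N\le Z_{N(n+w-1)}\le(\gamma^{w-1}Z_n)^N$. Hence $\rho=\lim Z_n^{1/n}\in[1,\gamma]$ exists, and
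$$\gamma^{1-w}\rho^{n+w-1}\le Z_n\le\rho^{n+w-1}.\tag{4}$$
Hölder's inequality over the residue classes modulo $w$, as in [7], gives $\rho^w\le1+y$. So $z=1/\rho$ satisfies
$$1-z^w\le w(1-z)\le y.\tag{5}$$

We use the following *substitution rule*. If a fixed linear inequality among $Z_t,\dots,Z_{t-2w}$ holds for all large $t$, then it holds with each $Z_{t-j}$ replaced by $z^j$. To see this, multiply by $z^t$, sum over $t\le N$, and divide by $\sum_{t\le N}z^tZ_t$. By (4), the boundary terms vanish as $N\to\infty$.

Define
$$\Phi(u)=1-u^{-1}-a(1-q)\sum_{j=0}^{w-1}(q\gamma)^ju^{-j-1}.$$
This function is strictly increasing on $(0,\infty)$. Let $\rho_*=\rho_*(\theta)$ be its unique positive zero. Our aim is to show that $\Phi(\rho)\le0$.

**Lemma 6** *The single-event process has $\rho=\rho_*$. For every window process, with $\lambda=wa/\gamma$,*
$$w\rho^w\Phi(\rho)\le\sum_{|U|\ge2}a^{|U|}R(U)+Cy(1+y)\,\delta\,\gamma^w\min(\lambda^2,\gamma^{-1}),\tag{6}$$
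*where, for $|U|=k$,*
$$R(U)=\nu+\sum_{n=1}^k\big(1-z^{t_n-t_{n-k+1}}\big)\beta_{n+1}+Q^{-1}w(1-z)\sigma+Ck^2(k-2+y)P\delta .$$

*Proof.* **Step 1: an exact recurrence.** Let $t\ge2w$. For each $U$ containing the residue of $t$, number the $t_n$ so that $t_k=t$ and $t_0=t-w$. Expanding $\gamma^{I_u}=1+aI_u$ gives
$$Z_t-Z_{t-1}=\sum_{U\ni t}a^{k}\,\mathbf E[W_{t-w}Y_{1,k}].$$
Write each coefficient $q^{t-t_{m+1}}-q^{t-t_m}$ of $e_k$ as the sum of $(1-q)q^{t-u}$ over $u\in(t_m,t_{m+1}]$. For fixed $u\in(t-w,t]$,
$$\sum_{U\ni t}a^k\,\mathbf E\Big[W_{t-w}\prod_{m\ge1:\ t_m<u}Y_m\Big]=a\gamma^{t-u}Z_{u-1}.$$
Consequently
$$Z_t-Z_{t-1}-a(1-q)\sum_{j=0}^{w-1}(q\gamma)^jZ_{t-j-1}=\sum_{U\ni t}a^ke_k(W_{t-w}).\tag{7}$$
Under the substitution rule the left side becomes $\Phi(\rho)$. If $\delta=0$, the right side vanishes, which proves the first claim. The terms with $k=1$ always vanish.

**Step 2: the effect of the past.** For $k\ge2$, split
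$$W_{t_0}=W_{t_{1-k}}+G,\qquad G=\sum_{i=0}^{k-2}(W_{t_{-i}}-W_{t_{-i-1}}).$$
The first part is independent of $Y_1,Y_2,\dots$, so it contributes $Z_{t_{1-k}}e_k(1)$. We bound this by Lemma 4(c), and we bound $e_k(G)$ by Lemma 4(b).

The $i$-th summand of $G$ is nonnegative and independent of $(Y_m)_{m\ge k-i}$. Also $Y_{1,k}\le Y_{k-i,k}$, and
$$\mathbf E[Y_{k-i,k}(1-Y_{k+1})]=d^*_{t_{k+1}-t_k}+x_k+\sum_{\ell=i+1}^{k-1}s_{\ell,k}.$$
Therefore
$$\varepsilon_k\le(Z_{t_0}-Z_{t_{1-k}})\,x_k+\sum_{\ell=1}^{k-1}(Z_{t_0}-Z_{t_{-\ell}})\,s_{\ell,k}.$$

Set aside the term $C\delta\sum_{m=1}^{k-1}g_m$ of Lemma 4(b), and apply the substitution rule to everything else. Put $\omega=z^{t_k-t_1}$, and note that $1\le q^{t_k-t_{k+1}}\le1/Q$. By (3) and (5), the contribution of $U$ is at most $a^kz^w$ times
$$\mu(Y_{1,k})+(1-\omega)\beta_{k+1}+Q^{-1}(1-z)\sum_\ell(t_k-t_{k-\ell})s_{\ell,k}+Ck(k-2+y)P\delta.$$
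This expression is unchanged when $U$ and $t$ are shifted together. So its sum over $U\ni t$ equals $1/w$ times its sum over all $U$ and all $k$ choices of the distinguished residue. By Lemma 5(c), the total is at most $(z^w/w)\sum_Ua^{|U|}R(U)$.

**Step 3: the remaining term.** We bound $S=\sum_{U\ni t}a^k\sum_{m=1}^{k-1}g_m$ in two ways. First, $g_m\le Z_{t-w}-Z_{t-2w}$, so
$$S\le(w-1)a^2\gamma^{w-2}(Z_{t-w}-Z_{t-2w}).$$
After substitution this is at most $y\gamma^w\lambda^2/w$. Second, use $G\le W_{t-w}$ and group the terms according to $t_m=t-s$:
$$S\le\sum_{s=1}^{w-1}a\gamma^{s-1}(Z_{t-s}-Z_{t-s-1}).$$
After substitution this is at most $(1-z)\gamma^{w-1}\le y\gamma^{w-1}/w$. Either bound may be used in (7). Since $\rho^w\le1+y$, we obtain (6). ∎

Lemmas 3, 5 and 6 lead to the main theorem.

**Theorem 1** *There is an absolute constant $c_0\in(0,1]$ with the following property. For every $w\ge2$, every window process with $0<P<1/2$, and every $\theta>0$ such that*
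$$P(e^{\theta w}-1)\le c_0(1-2P),$$
*we have $\rho\le\rho_*$. Consequently $\mathbf Ee^{\theta\Omega(n)}\le\rho_*^{\,n+w-1}$ for all $n$.*

*Proof.* By (5) and Lemma 5(a),(b),
$$R(U)\le\nu+Cy\big(|\nu|+k^3P\delta\big)+Ck^2(k-2)P\delta.\tag{8}$$

If $k=2$ and the two residues differ by $s$, then $\nu=-h_s-h_{w-s}$. By Lemma 3 and $P\delta\le\delta$, the average of $R(U)$ over such $U$ is at most $-(1-2P)\bar v+Cy\delta$.

If $k\ge3$, take $c_0$ so small that the factor $Cy$ in (8) is at most $1/2$. The function $\nu+|\nu|/2$ is increasing, so Lemma 5(a) gives $R(U)\le-\sigma/2+Ck^3P\delta$. By Lemma 5(d), the average of $R(U)$ is at most $-\bar v/2+Ck^3P\delta$.

Let $K$ be binomial with parameters $w$ and $a/\gamma$, so that $\mathbf EK=\lambda$. The second-moment inequality applied to $K(K-1)$ gives
$$\Xi:=\sum_{k\ge2}\binom wka^k=\gamma^w\Pr(K\ge2)\ge\frac{\gamma^w\lambda^2}{2(\lambda^2+4\lambda+2)}\ge\frac{\gamma^w\min(1,\lambda^2)}{14}.$$
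For $k\ge3$ we have $k^3\le5k(k-1)(k-2)$. Also $\lambda\le w\theta$, so $\lambda^3\le6(\gamma^w-1)\min(1,\lambda^2)$. Hence
$$P\sum_{k\ge3}\binom wka^kk^3\le5P\gamma^w\lambda^3\le Cy\,\Xi.$$
The last term of (6) is also at most $Cy\delta\,\Xi$. Using $\bar v\ge\delta/48$, we conclude that
$$w\rho^w\Phi(\rho)\le\delta\,\Xi\Big(Cy-\frac{1-2P}{96}\Big).$$
For small enough $c_0$ this is nonpositive, so $\rho\le\rho_*$. The last claim follows from (4). ∎

For very rare episodes, the set $U$ of all residues dominates (6), and we can find the exact limit of the method. Let $\rho_0(y)$ be the root above 1 of
$$w(u-1)u^{w-1}=y,\qquad\text{and put}\qquad y_w=\Big(\frac w{w-1}\Big)^w.$$
Then $\rho_0(y_w)=w/(w-1)$.

**Theorem 2** *Fix $w\ge2$.*

*(a) For every $Y<y_w$ there is $P_0(w,Y)>0$ such that $\rho\le\rho_*$ for all window processes with $P\le P_0$ and all $\theta>0$ with $y\le Y$.*

*(b) Fix $y>0$ and let $P\to0$. Then $\rho_*\to\rho_0(y)$, while the supremum of $\rho$ over window processes tends to $\max(\rho_0(y),\,y^{1/w})$. The second term is larger exactly when $y>y_w$.*

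*Proof.* Let $P\to0$ with $y$ in a compact subset of $(0,\infty)$. Then $\gamma\to\infty$, $Pa^w=y+o(1)$, and $1-q\sim P/w$. So, uniformly for $u$ in compact subsets of $[1,\infty)$,
$$w\Phi(u)=w(1-1/u)-yu^{-w}+o(1).\tag{9}$$
This gives $\rho_*\to\rho_0(y)$.

For every $U$ we have $|\nu|+\sigma=O(\delta)$, with constants depending on $w$. By (8), the sets with $|U|<w$ contribute at most $O(\delta\gamma^{w-1})$ to (6). So does the last term of (6).

For the full set, all $\sigma_n$ equal $\sigma$ and all $\beta_n$ have a common value $\beta$. Lemma 5(a) gives $\nu=-\sigma-(w-1)\beta$. Hence, uniformly over window processes,
$$w\rho^w\Phi(\rho)\le a^w\Big[\big(w(1-z)-1\big)\sigma+\big(1-wz^{w-1}\big)\beta+o(1)\,\delta\Big].\tag{10}$$

(a) Choose $\rho_1$ with $\rho_0(Y)<\rho_1<w/(w-1)$. For small $P$ we have $\rho_*<\rho_1$ whenever $y\le Y$.

Suppose first that $\rho\le\rho_1$. If $y\le c_0/2$, Theorem 1 applies. Otherwise we use (10). The coefficient of $\sigma$ is negative and bounded away from zero, and $\sigma\ge\delta/48$. The coefficient of $\beta$ lies in $[1-w,0]$, because $(1-1/w)^{w-1}\ge1/w$. Also $\beta\ge-O(P\delta)$ by (3). Thus $\Phi(\rho)\le0$ for small $P$, that is, $\rho\le\rho_*$.

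Finally, $\rho$ is continuous in $\theta$ and equals 1 at $\theta=0$. By what we have just shown, it cannot reach $\rho_1$ while $y\le Y$. This proves (a).

(b) We have $\delta\le P$, $0\le\sigma\le P$ and $|\beta|\le P^2$. So (9) and (10) give
$$w(1-z)\le yz^w\max\big(1,\,w(1-z)\big)+o(1).$$
Every limit point of $\rho$ is therefore at most $\rho_0(y)$ or at most $y^{1/w}$.

The single event attains the first value in the limit. For the second, take the serial episode consisting of $w$ copies of a symbol of probability $P^{1/w}$. It has $Z_n\ge\gamma^nP^{(n+w-1)/w}$, so $\rho\ge y^{1/w}$. Lastly, $y>\rho_0^w$ is equivalent to $w(\rho_0-1)>\rho_0$, that is, to $y>y_w$. ∎

### 2.4 Computation of threshold $\tau_u(w)$

The exponent of the single event is
$$\mathcal I(\tau)=\sup_{\theta\ge0}\big(\theta\tau-\ln\rho_*(\theta)\big).$$
The supremum is attained where $\tau=\tau(\theta):=(\ln\rho_*)'(\theta)$. The function $\tau(\theta)$ is continuous and nondecreasing, with $\tau(0)=P$. We need to know how far it moves in the ranges of Theorems 1 and 2.

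Write the equation $\Phi(\rho_*)=0$ as $\rho_*-1=a(1-q)\sum_{j<w}(q\gamma/\rho_*)^j$, and differentiate logarithmically. This gives
$$\tau=\frac{1-1/\rho_*}{1-1/\gamma}+(1-\tau)\,\bar\jmath\,(1-1/\rho_*),\tag{11}$$
where $\bar\jmath$ is the mean of $j\in\{0,\dots,w-1\}$ under weights proportional to $(q\gamma/\rho_*)^j$.

Since $\gamma\ge\rho_*$, the first term of (11) is at least $(1-q)\sum_jq^j=P$. For the same reason, $\bar\jmath\ge Q(w-1)/2\ge w/8$. For $y\le1$, using $1-q\ge P/w$, we also have
$$1-1/\rho_*\ge(1-q)Q\rho_*^{-w}(\gamma^w-1)\ge y/(4w).$$
Thus $\tau\ge P+(1-\tau)y/32$. At $y=c_0(1-2P)$ this gives $\tau\ge P+c_0(1-2P)/64$ if $\tau\le1/2$. The same bound is trivial if $\tau>1/2$.

Now let $w$ and $y$ be fixed and $P\to0$. Then $\bar\jmath\to w-1$, and (11) gives
$$\tau\to\frac{wu}{1+(w-1)u},\qquad u=1-1/\rho_0(y).$$
As $y\uparrow y_w$, this limit increases to $w/(2w-1)$. We arrive at the following theorem, with $c_1=c_0/64$.

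**Theorem 3** *Let $w\ge2$, $0<P<1/2$ and $\tau>P$. Assume one of the following:*

*(i) $\tau\le P+c_1(1-2P)$;*

*(ii) $\tau\le\tau_1<w/(2w-1)$ and $P\le P_1(w,\tau_1)$, where $P_1>0$ is sufficiently small.*

*Then every window process of mean $P$ satisfies, for all $n$,*
$$\Pr\big(\Omega(n)\ge\tau n\big)\le5\,e^{-n\mathcal I(\tau)}.$$
*In particular, this holds for every set of episodes with $P^\exists(w)=P$ under a Bernoulli source. The exponent is optimal: for the single event, $n^{-1}\ln\Pr(\Omega(n)\ge\tau n)\to-\mathcal I(\tau)$.*

*Proof.* By the preceding discussion, $\tau=\tau(\theta)$ for some $\theta$ covered by Theorem 1 or Theorem 2(a). In both cases $y<4$. Markov's inequality and (4) give the bound, since $\rho_*^{w-1}\le1+y\le5$.

For the single event, $\Omega(n)$ is an additive functional of an irreducible finite Markov chain. Its state is the time since the last occurrence of the symbol, truncated at $w$. The large deviation principle for such functionals [2, Theorem 3.1.2] gives the stated limit. ∎

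For a confidence level $\alpha$, we therefore take the threshold $\tau_u(w)$ that solves
$$\mathcal I(\tau_u(w))=\frac{\ln(5/\alpha)}{n}.$$
If the solution satisfies (i) or (ii), the false-alarm probability is at most $\alpha$. The computation needs only $P$, $w$ and $n$.

The upper bounds also hold for a stationary $(w-1)$-dependent sequence $(V_t)$ with values in $[0,1]$ and mean $P$. Let $I_t=1$ with probability $V_t$, independently given $(V_t)$. Then $(I_t)$ is a window process, and Jensen's inequality gives $\mathbf Ee^{\theta\sum_{t\le n}V_t}\le\mathbf Ee^{\theta\Omega(n)}$.

## 3 Examples

### 3.1 Comparison with the normal threshold and with Hoeffding's bound

Fix $w$ and $\tau<w/(2w-1)$, and let $P\to0$. The calculation in Section 2.4 gives
$$\mathcal I(\tau)=\frac\tau w\ln\frac1P+O(1).$$
The variance bound of [1] is at most $(2w-1)nPQ$. The normal approximation built on it predicts an exponent of at least $(\tau-P)^2/(2(2w-1)PQ)$, which has order $1/P$. So for small $P$ it underestimates the false-alarm probability of a single event by a factor exponential in $n$.

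Hoeffding's bound is valid but loses an exponential factor in the other direction. Indeed,
$$\rho_0^w-1<w(\rho_0-1)\rho_0^{w-1}=y,$$
so the limit of $\rho_*$ is strictly below $(1+y)^{1/w}$.

### 3.2 The range in Theorem 1

By Theorem 2(b), the bound $c_0(1-2P)$ cannot be replaced by one that tends to infinity as $P\to0$. The factor $1-2P$ also has the right order as $P\to1/2$.

To see this, take $w=2$ and start at $P=1/2$, with $q=2^{-1/2}$ and $p=1-q$. Compare the single event with the serial episode made of two copies of a symbol of probability $q$. Their growth rates are the larger roots of
$$f(u)=u^2-(1+pa)u-pq\gamma a\qquad\text{and}\qquad g(u)=u^2-(1+qa)u+pqa,$$
respectively. We have
$$f(u)-g(u)=pqa(2u-2-a),\qquad g(1+a/2)=a^2(1/4-q/2)<0.$$
So for small $\theta$, the serial episode has the larger growth rate, by an amount of order $\theta^3$.

Both rates are analytic in $(\theta,P)$ and equal $1+P\theta+O(\theta^2)$. Moving $P$ below $1/2$ therefore changes their difference by $O((1-2P)\theta^2)$. Hence, for $P$ near $1/2$, the single event ceases to be extremal once $\theta$ reaches a large constant multiple of $1-2P$.

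## 4 Conclusions

In the ranges of Theorem 3, no set of episodes under a Bernoulli source has a worse false-alarm exponent than a single event with the same window probability. This gives a threshold that is valid for every stream length and whose exponent cannot be improved from knowledge of $P^\exists(w)$ alone.

The results do not cover all parameters. The constant $c_0$ has not been optimized, and the proof makes it small. The location of the transition is established only for fixed $w$ as $P\to0$. It is a transition of exponential moments, and we do not determine the optimal tail exponent above $\tau=w/(2w-1)$. Markov sources are not treated. Theorem 2(b) suggests that for every $P$ and $\theta$ the largest growth rate belongs to the single event or to the serial episode of $w$ equal symbols. We do not prove this.
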